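\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator*{\AM}{AM}
\DeclareMathOperator*{\HM}{HM}
\DeclareMathOperator{\sd}{sd}

\title{Sub-Gaussian Estimation of Fr\'echet Means with a Locally Optimal Confidence Term in Non-Positive Curvature Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing sub-Gaussian bounds for Fr\'echet means measure the cost of high confidence by the spread of the data. This ignores that negative curvature makes the mean harder to move. We measure the cost by $\omega(t)$, the largest displacement of the Fr\'echet mean under a change of distribution of $\chi^2$-divergence at most $t$. In every Polish space of global non-positive curvature, and for $n\ge64k$ observations, we construct an estimator whose error is at most $C\sigma/\sqrt n+3\,\omega(Ck/n)$ with probability at least $1-2e^{-k}$. Here $C$ is an absolute constant, the only distributional assumption is that the variance $\sigma^2$ is finite, and $k$ observations may be replaced by an adversary. The bound implies the Euclidean sub-Gaussian rate and can be smaller by a factor of order $\sqrt k$. At this confidence level, its second term is necessary near every distribution, up to constants in front of $\omega$ and in its argument. Its first term cannot in general be replaced by the typical error of the empirical mean. We also treat the losses $d^\alpha$, $1<\alpha<2$, under a moment of order $\alpha$. The estimator is a new kind of median of $2^{O(k)}$ empirical Fr\'echet means, defined by a recursion of arithmetic and harmonic averages.
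\end{abstract}

\section{Introduction}

Let $(\cM,d)$ be a Polish space and let $X_1,\dots,X_n$ be independent copies of a random element $X$ with law $P$. Given a loss $\eta:\cM\times\cM\to\R$, a \emph{Fr\'echet mean} of $P$ is a minimizer $x^*$ of $x\mapsto\E\,\eta(x,X)$. We look for estimators $\hat x$ with the smallest possible radius $r$ in
\begin{equation}\label{radius}
\mathbb P\big(d(\hat x,x^*)\le r\big)\ge1-\Delta
\end{equation}
when $P$ may have heavy tails. Our main setting is $\eta=d^2$ on a space of global \emph{non-positive curvature} (NPC), with $\sigma^2=\E\,d(x^*,X)^2<\infty$. Hilbert and hyperbolic spaces, positive definite matrices with the affine-invariant metric, and spaces of phylogenetic trees are examples.

Write $k\asymp\log(1/\Delta)$. In a Euclidean space, Lugosi and Mendelson \cite{LM} attained the \emph{sub-Gaussian} radius
\begin{equation}\label{subG}
r\asymp\frac{\sigma}{\sqrt n}+\nu\sqrt{\frac kn},
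\end{equation}
where $\nu^2=\|\Sigma\|$ is the largest eigenvalue of the covariance $\Sigma$. We call the summands the global term and the confidence term.

Yun and Park \cite{YP} carried the median-of-means tournament of \cite{LM} to NPC spaces and proved exponential concentration under entropy conditions. They noted that a metric space has no operator norm, and asked how sub-Gaussian performance should be formulated there. Aggregating block means, as in \cite{NY,Minsker,HS}, gives $r\asymp\sigma\sqrt{k/n}$ in all NPC spaces; see Kim, Park and Bhattacharya \cite{KPB}. The closest result to ours is due to Bartl, Lugosi, Oliveira and Rico \cite{BLOR}. They obtained \eqref{subG}, also under contamination, in a class of spaces that includes the NPC spaces with curvature bounded from below. Their $\Sigma$ is, on a manifold, the covariance of $\log_{x^*}X$.

On a curved space, however, $\Sigma$ does not describe the Gaussian behavior that one hopes to reproduce. The limiting covariance of the empirical Fr\'echet mean on a manifold is $H^{-1}\Sigma H^{-1}$, where $H$ is the Hessian of $\frac12\E\,d(\cdot,X)^2$ at $x^*$ \cite{BP}. Negative curvature can make $H$ arbitrarily large. At a singular point, $H$ need not exist at all.

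We use a quantity that makes sense in all these cases. Let $b(Q)$ be the Fr\'echet mean of $Q$, and put
\begin{equation}\label{modulus}
\omega(t)=\sup\big\{d(b(Q),x^*):\ \chi^2(Q\|P)\le t\big\}.
\end{equation}
In a Hilbert space, $\omega(t)\le\sqrt{t\|\Sigma\|}$. For compactly supported $P$ on a Hadamard manifold, $\omega(t)^2/t\to\|H^{-1}\Sigma H^{-1}\|$ as $t\to0$. Moduli of this type are the classical source of lower bounds \cite{DL,PW}. The question is whether one estimator attains the modulus of every $P$, in any dimension, without smoothness or light tails.

Theorem~\ref{main} gives a positive answer. In every NPC space and for $n\ge64k$, we attain
\begin{equation}\label{goal}
r=C\frac{\sigma}{\sqrt n}+3\,\omega\Big(C\frac kn\Big)
\end{equation}
for every $P$ with $\sigma<\infty$, even if $k$ observations are corrupted. The estimator depends only on $k$ and the data. The bound implies \eqref{subG} without a lower curvature bound, and Example~\ref{ex} shows that it can improve on both \cite{KPB} and \cite{BLOR} by a factor of order $\sqrt k$. Theorem~\ref{lower} shows that the confidence term is locally necessary, up to constants in front of $\omega$ and in its argument. Theorem~\ref{global} shows that the global term cannot in general be replaced by the typical error of the empirical mean. The distribution-specific bounds of this kind that we know of concern the real line \cite{DLSV} or smooth losses on vector spaces, as in \cite{OB}.

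Tournament proofs show that $x^*$ defeats all distant points. A small modulus does not provide this, since under a reweighting of $P$ a distant point may have smaller risk than $x^*$ itself. Our argument lets the competitor depend on the point to be refuted. It shows that if the mean of a union of blocks is far from $x^*$, then some of these blocks are atypical given the others. The estimator keeps account of this evidence along all orders in which blocks can be deleted.

Several ingredients are borrowed. We use replace-one stability \cite{BE}, which was applied to Fr\'echet means in \cite{Escande,Sch25}, in the paired form familiar from \cite{SZ}. Lemma~\ref{cert} rests on the duality for $\chi^2$-balls in distributionally robust optimization \cite{DN}. Deleting suspicious observations is the idea behind filtering and resilience \cite{DKP,SCV}, and selecting a smallest ball goes back to \cite{NY,HS}. To our knowledge, the recursion \eqref{rec} and its analysis are new.

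Section~\ref{s2} states two conditions for general Polish spaces, and Section~\ref{s3} verifies them for NPC spaces. Section~\ref{s4} evaluates the modulus. The estimator and the main results are in Section~\ref{s5}. Proofs are in the Appendix.

\section{Assumptions}\label{s2}

We write $Qf=\int f\,\mathrm dQ$, $\sd(f)$ for the standard deviation of $f(X)$, and $B(x,r)$ for a closed ball. The loss $\eta$ is continuous. We assume that every finite sample has an empirical Fr\'echet mean, chosen as a Borel function of the sample.

Fix an integer $k\ge1$ with $n\ge64k$. We observe $Y_1,\dots,Y_n$, where $Y_i\ne X_i$ for at most $k$ indices. These indices and the new values may depend on the whole sample. Put
\[
K=32k,\qquad m=\lfloor n/(2K)\rfloor\ge n/(4K).
\]
The first $2mK$ indices are divided in a fixed way into $K$ \emph{blocks}, each made of $m$ pairs.

\begin{itemize}
\item[(C1)] \emph{Square integrability}: The map $x\mapsto\eta(x,\cdot)-\eta(x^*,\cdot)$ is continuous from $\cM$ into $L^2(P)$.
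\end{itemize}

Let $\cN(t)$ be the set of probability measures $Q$ having a density $q$ with respect to $P$ such that $\chi^2(Q\|P)=P(q-1)^2\le t$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
|Qf-Pf|\le\sqrt t\,\sd(f),\qquad Q\in\cN(t).
\end{equation}
Under (C1), the risk $F_Q(x)=Q\big(\eta(x,\cdot)-\eta(x^*,\cdot)\big)$ is therefore finite and continuous for $Q\in\cN(t)$. We use the same notation for empirical measures.

\begin{definition}
A point $z$ is \emph{$\xi$-optimal} for $Q$ if $F_Q(z)\le\inf F_Q+\xi$. We set
\[
\omega(t,\xi)=\sup\big\{d(z,x^*):\ z\text{ is $\xi$-optimal for some }Q\in\cN(t)\big\},\qquad\omega(t)=\omega(t,0).
\]
\end{definition}

A \emph{split} of a list of blocks sends one point of each pair to a \emph{training half} and the other to a \emph{test half}. The second condition involves constants $\xi,h\ge0$.

\begin{itemize}
\item[(C2)] \emph{Half-sample stability}: There is a Borel set $G\subset\cM^{2m}$ of \emph{regular} blocks, with $P^{2m}(G)\ge255/256$, that has the following property. For any list of between $K/2$ and $K$ regular blocks, and for at least half of its splits, the Fr\'echet mean of the training half is $\xi$-optimal for the empirical measure of the test half, and lies within distance $h$ of the Fr\'echet mean of the whole list.
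\end{itemize}

\section{Empirical Fr\'echet means}\label{s3}

An NPC space is a Polish CAT(0) space; see \cite{Sturm,BH}. Let $\eta=d^\alpha$ with $1<\alpha\le2$ on such a space. Every $Q$ with a finite moment of order $\alpha-1$ has a unique minimizer $b(Q)$ of $F_Q$. We use the following known inequalities.

\begin{itemize}
\item[] \emph{Quadruple inequality} (\cite[Theorem 3]{Sch19}): For all $z,z',y,y'\in\cM$,
\begin{equation}\label{quad}
\eta(z,y')-\eta(z,y)+\eta(z',y)-\eta(z',y')\le\alpha2^{2-\alpha}\,d(z,z')\,d(y,y')^{\alpha-1}.
\end{equation}
\item[] \emph{Variance inequality} (\cite[Proposition 4.4]{Sturm} for $\alpha=2$, \cite[Proposition 2.11]{Sch25} in general): With $\delta=d(x,b(Q))>0$,
\begin{equation}\label{var}
F_Q(x)-\min F_Q\ge\frac{\alpha(\alpha-1)}2\,\delta^2\int\big(d(b(Q),y)+\delta\big)^{\alpha-2}\,\mathrm dQ(y).
\end{equation}
\end{itemize}
For $\alpha=2$ the right side of \eqref{var} is $\delta^2$. The two inequalities imply that the empirical mean is continuous in the sample. Put $\sigma_\alpha=(\E\,d(x^*,X)^\alpha)^{1/\alpha}$, so that $\sigma_2=\sigma$. Constants denoted by $C_\alpha$ depend only on $\alpha$.

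\begin{proposition}\label{stab}
Let $\cM$ be an NPC space, $\eta=d^\alpha$ with $1<\alpha\le2$, and $\sigma_\alpha<\infty$. Then (C1) holds, and (C2) holds with $\xi=C_\alpha\sigma_\alpha^\alpha/n$ and $h=C_\alpha\sigma_\alpha/\sqrt n$. For $\alpha=2$ one may take $h=\sqrt\xi=128\,\sigma/\sqrt n$.
\end{proposition}

Once the blocks are regular, the proof is deterministic. The conclusion thus applies to lists of blocks that are selected after looking at the data.

\section{Consideration of the modulus}\label{s4}

In this section $\cM$ is an NPC space, $\eta=d^2$ and $\sigma<\infty$. For $x\ne x^*$ let $\psi_x(y)=d(x^*,y)\cos\angle_{x^*}(x,y)$, where $\angle$ is the Alexandrov angle and $\psi_x(x^*)=0$. Put
\[
\nu=\sup_{x\ne x^*}\sd(\psi_x)\le\sigma.
\]
On a Hilbert space or a Hadamard manifold, $\nu^2=\|\Sigma\|$.

\begin{proposition}\label{mod}
(i) For all $t>0$, $\omega(t)\le\nu\sqrt t$.

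(ii) If $\cM$ is a finite-dimensional Hadamard manifold and $P$ has compact support, then $\omega(t)=\sqrt{t\,\|H^{-1}\Sigma H^{-1}\|}+O(t)$ as $t\to0$.
\end{proposition}

The next example shows that (i) can be far from an equality.

\begin{example}\label{ex}
Let $P_1$ be uniform on a circle of radius $R$ in the hyperbolic plane $\mathbb H^2$. Its mean is the center $x^*$, and $\nu^2=R^2/2$. The function $P_1d(x,\cdot)^2$ depends only on $\delta=d(x,x^*)$; call it $f(\delta)$. Its Laplacian is $P_1(2+2d\coth d)\ge2P_1d(x,\cdot)\ge2R$, where the last step pairs antipodal points. Hence $(f'\sinh)'\ge2R\sinh$, and so $f'(\delta)\ge2R\tanh(\delta/2)$.

For $Q\in\cN(t)$ the point $b(Q)$ lies in $B(x^*,R)$ and the gradient of $F_Q$ vanishes there. By \eqref{CS}, $f'(\delta)\le4R\sqrt t$ at this point. It follows that $\omega(t)\le5\sqrt t$ for $t\le1/16$, whatever the value of $R$.

Now take $\cM=\mathbb H^2\times\R^D$ and $P=P_1\otimes N(0,I_D)$. Fr\'echet means are computed factor by factor, and passing to a marginal does not increase $\chi^2$. Thus $\omega(t)\le6\sqrt t$ for $t\le1/16$, while $\sigma^2=R^2+D$ and $\nu^2\ge R^2/2$. Let $R^2=D=k$ and let $n/k$ be large. Then \eqref{goal} is of order $\sqrt{k/n}$, which is already needed for the Gaussian factor. Both \eqref{subG} and $\sigma\sqrt{k/n}$ are of order $k/\sqrt n$.\qed
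\end{example}

\section{Peeling-median-of-means}\label{s5}

For $S\subset[K]=\{1,\dots,K\}$ with $|S|\ge K/2$, let $Z_S$ be the empirical Fr\'echet mean of the observations $Y_i$ in the blocks indexed by $S$. We write $S-j$ for $S\setminus\{j\}$. The arithmetic and harmonic means are
\[
\AM_{j\in S}w_j=\frac1{|S|}\sum_{j\in S}w_j,\qquad\HM_{j\in S}w_j=\Big(\AM_{j\in S}w_j^{-1}\Big)^{-1}.
\]

\begin{definition}\label{est}
Let $\lambda=2^{16}$. For $A\subset\cM$, set $W_A(S)=1$ if $|S|=K/2$, and
\begin{equation}\label{rec}
W_A(S)=\AM_{j\in S}W_A(S-j)+\lambda\,\mathbf 1\{Z_S\notin A\}\,\HM_{j\in S}W_A(S-j)
\end{equation}
if $|S|>K/2$. We call $A$ \emph{central} if $W_A([K])<\lambda^{K/4}=16^K$. Among the central closed balls centered at one of the points $Z_S$, choose one of least radius, breaking ties by a fixed order of the sets $S$. Its center $x_{PM}$ is the \emph{peeling-median-of-means}.
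\end{definition}

Enlarging $A$ does not increase $W_A$, and $W_A\equiv1$ if $A$ contains every $Z_S$. Only the radii $d(Z_S,Z_{S'})$ need to be examined. Hence $x_{PM}$ exists and is measurable. It is computed from at most $2^K$ empirical means and $2^{O(K)}$ further operations.

The set $A$ is penalized whenever $Z_S\notin A$. A harmonic mean is governed by its smallest terms, so the penalty is mild if deleting a few suitable blocks repairs the failure. An arithmetic mean is governed by its largest terms, so $A$ must also withstand deletions that are unfavorable to it. The two means are reciprocal to each other, and this makes central sets behave like majorities.

\begin{lemma}\label{meet}
Any two central sets, equal or not, contain a common point $Z_S$.
\end{lemma}

\begin{theorem}\label{general}
Let $\cM$ be a Polish space and $n\ge64k$. Assume (C1) and (C2), and that at most $k$ observations are corrupted. Then, with probability at least $1-2e^{-k}$,
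\[
d(x_{PM},x^*)\le3\,\omega(t,\xi)+3h,\qquad\text{where } t=2^{18}/m\le2^{25}k/n.
\]
\end{theorem}

\subsection{Common choice $\eta=d^2$}

The following is our main result.

\begin{theorem}\label{main}
Let $\cM$ be an NPC space, $\eta=d^2$ and $\sigma<\infty$. Let $\Delta\in(0,1)$, and let $k$ be an integer with $\log(2/\Delta)\le k\le n/64$. If at most $k$ observations are corrupted, then with probability at least $1-\Delta$,
\[
d(x_{PM},x^*)\le768\,\frac{\sigma}{\sqrt n}+3\,\omega\Big(2^{25}\,\frac kn\Big).
\]
\end{theorem}

We have not tried to reduce the constants. Proposition~\ref{mod}(i) gives the Euclidean rate as a special case.

\begin{corollary}
Under the conditions of Theorem~\ref{main}, $d(x_{PM},x^*)\le C\big(\sigma+\nu\sqrt k\big)/\sqrt n$ with probability at least $1-\Delta$, where $C$ is an absolute constant.
\end{corollary}

\subsection{Cases with $\eta=d^\alpha$}

For power losses, the bounds in \cite{YP} use a modified tournament, a second moment, an entropy condition and an additional growth assumption on $P$. Definition~\ref{est} applies without change, and a moment of order $\alpha$ suffices.

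\begin{theorem}\label{power}
Let $\cM$ be an NPC space, $\eta=d^\alpha$ with $1<\alpha<2$, and $\sigma_\alpha<\infty$. Let $\Delta$, $k$ and the corruption be as in Theorem~\ref{main}. With probability at least $1-\Delta$,
\[
d(x_{PM},x^*)\le C_\alpha\Big\{\frac{\sigma_\alpha}{\sqrt n}+\omega\Big(2^{25}\,\frac kn\Big)\Big\},
\]
where $\omega$ is the modulus of the $\alpha$-power mean. Moreover, $\omega(t)\le C_\alpha\sigma_\alpha\sqrt t$ for $t\le1$.
\end{theorem}

\subsection{Lower bounds}

We return to $\eta=d^2$ and consider uncorrupted samples. The first bound is the usual two-point argument. It applies at every $P$.

\begin{theorem}\label{lower}
Let $\cM$ be an NPC space, $\sigma<\infty$, $0<\Delta\le1/16$ and $t=\log(1/\Delta)/(2n)$. Suppose that an estimator satisfies $Q^n\big(d(\hat x,b(Q))\le r\big)\ge1-\Delta$ for every $Q\in\cN(t)$ with bounded density. Then $r\ge\omega(t)/2$.
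\end{theorem}

This concerns the dependence on $\Delta$. We do not claim local optimality in the number of corrupted observations.

The global term $\sigma/\sqrt n$ is necessary in Gaussian location models. It also bounds the root mean squared error of the empirical Fr\'echet mean in every NPC space \cite{BBS}. One might hope to replace it by the actual typical error $e_P(N)$, which we define as the $0.9$-quantile of the error of the empirical Fr\'echet mean of $N$ observations. This is not possible.

\begin{theorem}\label{global}
For all integers $J\ge300$ and $n\ge1$ there are a compact NPC space and a finite family $\mathcal P$ of laws on it such that:
\begin{itemize}
\item[(i)] every $P\in\mathcal P$ has $\omega(1/16)=0$, and $e_P(N)=0$ for $8\sqrt J\le N\le n$;
\item[(ii)] every estimator based on $n$ observations has error at least $1/2$ with probability at least $\frac12\exp(-n^2/J)$ under some $P\in\mathcal P$.
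\end{itemize}
\end{theorem}

Given $C\ge1$, take $n=\lceil8C\sqrt J\rceil$ and let $J\to\infty$. The probability in (ii) stays bounded away from zero. Hence no radius of the form $C\,e_P(\lceil n/C\rceil)+C\,\omega(C\log(1/\Delta)/n)$ is attainable in all NPC spaces.

\section{Concluding remarks}

The modulus $\omega$ plays the role of the operator norm that was found missing in \cite{YP}. It needs no differential structure, and it agrees with the covariance in the central limit theorem in the setting of Proposition~\ref{mod}(ii). A single estimator attains it in every NPC space, up to constants and the global term. Curvature enters Theorems~\ref{main} and~\ref{power} only through \eqref{quad} and \eqref{var}.

The estimator is not practical as it stands. Its constants are large, and for $k\asymp\log(1/\Delta)$ its cost is polynomial in $1/\Delta$ rather than in $\log(1/\Delta)$. We also leave open under which conditions the global term can be reduced to $\sqrt{\operatorname{tr}(H^{-1}\Sigma H^{-1})/n}$ on manifolds. The space in Theorem~\ref{global} is singular and does not decide this.

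\appendix
\section{Proofs}

\subsection{Proofs of the propositions}

Below, $\lesssim$ hides factors depending only on $\alpha$. We assume $\sigma_\alpha>0$, since otherwise $P$ is a point mass and the propositions are immediate.

\begin{proof}[Proof of Proposition~\ref{stab}]
Condition (C1) follows from $2\alpha-2\le\alpha$ and
\[
|d(x,y)^\alpha-d(x',y)^\alpha|\le\alpha\,d(x,x')\big(d(x,y)+d(x',y)\big)^{\alpha-1}.
\]
Call a block regular if the average of $d(x^*,\cdot)^\alpha$ over its points is at most $256\sigma_\alpha^\alpha$. Markov's inequality gives $P^{2m}(G)\ge255/256$.

Take a list of at least $K/2$ regular blocks. It consists of $N\ge Km/2\ge n/8$ pairs $(y_i^+,y_i^-)$. The distances $D_i=d(y_i^+,y_i^-)$ satisfy
\begin{equation}\label{Dbound}
\frac1N\sum_iD_i^\alpha\le2^\alpha\cdot256\,\sigma_\alpha^\alpha.
\end{equation}
For $\varepsilon\in\{+,-\}^N$, let $R_\varepsilon$ be the empirical measure of $(y_i^{\varepsilon_i})_{i\le N}$ and let $z_\varepsilon=b(R_\varepsilon)$. The excess risk on the test half is
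\[
T_\varepsilon=R_{-\varepsilon}\eta(z_\varepsilon,\cdot)-R_{-\varepsilon}\eta(z_{-\varepsilon},\cdot)\ge0.
\]
Let $\varepsilon^i$ be $\varepsilon$ with the $i$th sign changed, and put $\delta_i=d(z_\varepsilon,z_{\varepsilon^i})$. Let $\Gamma_i$ be the left side of \eqref{quad} for $z=z_\varepsilon$, $z'=z_{\varepsilon^i}$, $y=y_i^{\varepsilon_i}$ and $y'=y_i^{-\varepsilon_i}$. If $\varepsilon$ is uniform, so are $-\varepsilon$ and $\varepsilon^i$. Therefore
\begin{equation}\label{T}
\E_\varepsilon T_\varepsilon=\E_\varepsilon\big[(R_{-\varepsilon}-R_\varepsilon)\eta(z_\varepsilon,\cdot)\big]=\frac1{2N}\sum_i\E_\varepsilon\Gamma_i.
\end{equation}
Since $R_\varepsilon$ and $R_{\varepsilon^i}$ differ in one point,
\begin{equation}\label{Gamma}
\big[F_{R_\varepsilon}(z_{\varepsilon^i})-\min F_{R_\varepsilon}\big]+\big[F_{R_{\varepsilon^i}}(z_\varepsilon)-\min F_{R_{\varepsilon^i}}\big]=\frac{\Gamma_i}N\le\frac{\alpha2^{2-\alpha}\delta_iD_i^{\alpha-1}}N.
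\end{equation}
Also, if $T_\varepsilon\le\xi$, then $z_\varepsilon$ is $\xi/2$-optimal for $\bar R=(R_\varepsilon+R_{-\varepsilon})/2$, the empirical measure of the whole list.

Let $\alpha=2$. The left side of \eqref{Gamma} is at least $2\delta_i^2$, so $\delta_i\le D_i/N$ and $\Gamma_i\le2D_i^2/N$. By \eqref{Dbound} and \eqref{T}, $\E_\varepsilon T_\varepsilon\le2^{13}\sigma^2/n$. Thus $T_\varepsilon\le\xi=2^{14}\sigma^2/n$ for at least half of the splits. For these, \eqref{var} gives $d(z_\varepsilon,b(\bar R))\le\sqrt\xi$.

Let $\alpha<2$. If $Q\big(B(b(Q),a)\big)\ge1/2$, then \eqref{var} implies
\begin{equation}\label{growth}
\min\{\delta^2a^{\alpha-2},\delta^\alpha\}\lesssim F_Q(x)-\min F_Q,\qquad\delta=d(x,b(Q)).
\end{equation}
For $R=R_\varepsilon$ or $R=\bar R$ we have $R\,d(b(R),\cdot)^\alpha\le R\,d(x^*,\cdot)^\alpha\le512\sigma_\alpha^\alpha$. So \eqref{growth} holds for these measures with $a=1024\sigma_\alpha$. Now \eqref{Gamma} gives
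\[
\delta_i\lesssim\frac{\sigma_\alpha^{2-\alpha}D_i^{\alpha-1}}N+\frac{D_i}{N^{1/(\alpha-1)}}\lesssim\frac{\sigma_\alpha+D_i}N,\qquad\Gamma_i\lesssim\frac{(\sigma_\alpha+D_i)^\alpha}N.
\]
Hence $\E_\varepsilon T_\varepsilon\lesssim\sigma_\alpha^\alpha/n$, and Markov's inequality gives the stated $\xi$. Finally, \eqref{growth} for $\bar R$ allows $h\lesssim\sigma_\alpha(n^{-1/2}+n^{-1/\alpha})\lesssim\sigma_\alpha/\sqrt n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{mod}]
(i) Let $Q\in\cN(t)$, $z=b(Q)$ and $\delta=d(z,x^*)>0$. By the first variation formula \cite[II.3.6]{BH}, the derivative of $d(\cdot,y)^2$ at $x^*$ in the direction of $z$ is $-2\psi_z(y)$. Dominated convergence and the minimality of $x^*$ give $P\psi_z\le0$. The CAT(0) law of cosines reads $d(z,y)^2\ge d(x^*,y)^2+\delta^2-2\delta\psi_z(y)$. With \eqref{var} it yields
\[
\delta^2\le F_Q(x^*)-F_Q(z)\le-\delta^2+2\delta\,Q\psi_z.
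\]
Thus $\delta\le(Q-P)\psi_z\le\nu\sqrt t$ by \eqref{CS}.

(ii) Write $L(y)=\log_{x^*}y$, so that $PL=0$. The function $v\mapsto\frac12d(\exp_{x^*}v,y)^2$ has gradient $-L(y)$ at $0$. Its first three derivatives are bounded for bounded $v$ and for $y$ in the support of $P$. Let $Q\in\cN(t)$ and $v=L(b(Q))$, so that $|v|\le\sigma\sqrt t$ by (i). Taylor's formula and \eqref{CS} turn the first-order condition into $0=-QL+Hv+O(t)$, uniformly in $Q$. Since $H\succeq I$, we get $v=H^{-1}QL+O(t)$.

By \eqref{CS}, $|H^{-1}QL|^2\le t\|H^{-1}\Sigma H^{-1}\|$. Equality holds for $q=1+\sqrt t\,f/\sd(f)$, where $f=\langle u,H^{-1}L\rangle$ and $u$ is a leading eigenvector of $H^{-1}\Sigma H^{-1}$. This $q$ is a probability density for small $t$, because $f$ is bounded.
\end{proof}

\subsection{Proofs of the upper bounds in Section~\ref{s5}}

\begin{proof}[Proof of Lemma~\ref{meet}]
Suppose that no $Z_S$ lies in both $A$ and $A'$. We show by induction on $|S|$ that
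\[
W_A(S)\,W_{A'}(S)\ge\lambda^{|S|-K/2}.
\]
This is clear if $|S|=K/2$. Otherwise assume, by symmetry, that $Z_S\notin A'$. The induction hypothesis gives
\[
W_{A'}(S)\ge\lambda\HM_{j\in S}W_{A'}(S-j)\ge\frac{\lambda^{|S|-K/2}}{\AM_{j\in S}W_A(S-j)}\ge\frac{\lambda^{|S|-K/2}}{W_A(S)}.
\]
For $S=[K]$ the product is at least $\lambda^{K/2}$, so $A$ and $A'$ are not both central.
\end{proof}

The next lemma attaches to each distant point $z$ a function of small variance. This function has a large average on every sample for which $z$ is nearly optimal.

\begin{lemma}\label{cert}
Assume (C1), and let $t>0$ and $\xi\ge0$. There is a Borel function $(z,y)\mapsto\varphi_z(y)$, with $P\varphi_z=0$ and $P\varphi_z^2\le1/t$ for all $z$, that has the following property. If $d(z,x^*)>\omega(t,\xi)$ and $z$ is $\xi$-optimal for an empirical measure $R$, then $R\varphi_z\ge1$.
\end{lemma}

\begin{proof}
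Put $\varphi_z=0$ if $d(z,x^*)\le\omega(t,\xi)$. Fix any other $z$ and a countable dense set $\cM_0\subset\cM$. Let $g_x=\eta(z,\cdot)-\eta(x,\cdot)-\xi\in L^2(P)$.

\emph{Step 1: separation.} For every $Q\in\cN(t)$ there is $x\in\cM_0$ with $Qg_x>0$. The densities of the members of $\cN(t)$ form a closed, bounded, convex subset of $L^2(P)$, which is weakly compact. So finitely many points $x_1,\dots,x_p$ suffice for all $Q$. The compact convex set $\{(Qg_{x_l})_{l\le p}:Q\in\cN(t)\}$ is then disjoint from $(-\infty,0]^p$. Strict separation gives a convex combination $g=\sum_lw_lg_{x_l}$ and a number $c>0$ such that $Qg\ge c$ for all $Q\in\cN(t)$.

\emph{Step 2: truncation.} We claim that some $\tau\in\R$ satisfies
\begin{equation}\label{trunc}
P(g\wedge\tau)>\sqrt t\,\sd(g\wedge\tau).
\end{equation}
For $\tau>\operatorname{ess\,inf}g$, let $u=(\tau-g)_+$ and let $Q_\tau$ have density $u/Pu$. Then $g\wedge\tau=\tau-u$, and
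\[
\chi_\tau:=\chi^2(Q_\tau\|P)=\frac{\sd(u)^2}{(Pu)^2},\qquad Q_\tau g=\tau-(1+\chi_\tau)Pu.
\]
The function $\chi_\tau$ is continuous and tends to $0$ as $\tau\to\infty$. If $\chi_\tau=t$ for some $\tau$, then
\[
P(g\wedge\tau)=Q_\tau g+t\,Pu>t\,Pu=\sqrt t\,\sd(u),
\]
which is \eqref{trunc}. Otherwise $\chi_\tau<t$, and hence $\tau\ge Q_\tau g\ge c$, for all $\tau>\operatorname{ess\,inf}g$. In that case $g\ge c$ almost surely, and $\tau=c$ satisfies \eqref{trunc}.

\emph{Step 3: definition of $\varphi_z$.} By (C1), both sides of \eqref{trunc} are continuous in $(z,w,\tau)$. So $w$ and $\tau$ may be taken rational, and each of the countably many choices $(x_1,\dots,x_p,w,\tau)$ satisfies \eqref{trunc} on an open set of points $z$. For each $z$ take the first valid choice in a fixed enumeration, and set
\[
\varphi_z=1-\frac{g\wedge\tau}{P(g\wedge\tau)}.
\]
This function is jointly Borel and centered, and $P\varphi_z^2\le1/t$ by \eqref{trunc}. If $z$ is $\xi$-optimal for $R$, then $R(g\wedge\tau)\le Rg\le0$, so $R\varphi_z\ge1$.
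\end{proof}

\begin{proof}[Proof of Theorem~\ref{general}]
Let $r=\omega(t,\xi)+h$, which we may assume finite. Put $A=B(x^*,r)$ and $W=W_A$.

It suffices to show that $A$ is central with probability at least $1-2e^{-k}$. Indeed, $A$ then contains some $Z_S$ by Lemma~\ref{meet}, and $B(Z_S,2r)\supset A$ is central. The ball selected in Definition~\ref{est} therefore has radius at most $2r$. It meets $A$ by Lemma~\ref{meet}, so $d(x_{PM},x^*)\le3r$.

\emph{Step 1: scores.} All quantities in this step are computed from the uncorrupted sample. For $|S|>K/2$ and a split $\varepsilon$ of the blocks in $S$, let $z(S,\varepsilon)$ be the mean of the training half. For $j\in S$, let $a(S,j,\varepsilon)$ be the average of $\varphi_{z(S,\varepsilon)}$ over the $m$ test points of block $j$. Averaging over all splits, define
\[
v(S,j)=2\,\E_\varepsilon|a(S,j,\varepsilon)|.
\]
Fix $\varepsilon$, and condition on the blocks in $S-j$ and on the training points of block $j$. Then $z(S,\varepsilon)$ is fixed, and $a(S,j,\varepsilon)$ is an average of $m$ independent centered variables of variance at most $1/t$. By Jensen's inequality,
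\begin{equation}\label{score}
\E\big[v(S,j)^2\,\big|\,\text{blocks in }S-j\big]\le\frac4{mt}=\frac1\lambda.
\end{equation}
Define $U(S)=1$ if $|S|=K/2$, and otherwise
\[
U(S)=\AM_{j\in S}\big[\big(1+\lambda v(S,j)^2\big)U(S-j)\big].
\]
The variable $U(S-j)$ depends only on the blocks in $S-j$. Thus \eqref{score} gives $\E\,U(S)\le2^{|S|-K/2}\le2^{K/2}$ by induction. By Markov's inequality and a union bound, with probability at least $1-2^{-K/2}$,
\begin{equation}\label{U}
U(S)\le4^K\quad\text{for all }S\subset[K]\text{ with }|S|\ge K/2.
\end{equation}

The probability that $k$ or more blocks of the uncorrupted sample are irregular is at most $\binom Kk256^{-k}\le(e/8)^k\le e^{-k}$. Call a block \emph{bad} if it is irregular in the uncorrupted sample or contains a corrupted observation. With probability at least $1-2e^{-k}$, \eqref{U} holds and there are at most $2k=K/16$ bad blocks. We work on this event from now on.

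\emph{Step 2: sets without bad blocks.} We show by induction that $W(S)\le U(S)$ for such $S$. This is clear if $|S|=K/2$, and the inductive step is immediate if $Z_S\in A$.

Suppose that $Z_S\notin A$. By (C2), for at least half of the splits, $z(S,\varepsilon)$ is $\xi$-optimal for the test half and $d(z(S,\varepsilon),x^*)>\omega(t,\xi)$. For these splits, Lemma~\ref{cert} gives $\AM_{j\in S}a(S,j,\varepsilon)\ge1$. Hence $\AM_{j\in S}v(S,j)\ge1$. By the Cauchy--Schwarz inequality,
\[
1\le\AM_{j\in S}\big[v(S,j)^2W(S-j)\big]\cdot\AM_{j\in S}\big[W(S-j)^{-1}\big].
\]
In other words, $\HM_{j\in S}W(S-j)\le\AM_{j\in S}[v(S,j)^2W(S-j)]$. Inserting this into \eqref{rec} and using the induction hypothesis gives $W(S)\le U(S)$.

\emph{Step 3: general sets.} Put $c_i=(\lambda K)^i/i!$, which is non-decreasing for $0\le i\le K$. We claim that if $S$ contains exactly $i$ bad blocks, then
\begin{equation}\label{bad}
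W(S)\le4^K\,2^{|S|-K/2}\,c_i.
\end{equation}
This is clear if $|S|=K/2$. If $i=0$, it follows from Step 2 and \eqref{U}. In the remaining cases we use induction on $|S|$, and write $L=4^K2^{|S|-1-K/2}$. The arithmetic mean in \eqref{rec} is at most $Lc_i$. Each of the $i$ bad blocks $j\in S$ has $W(S-j)\le Lc_{i-1}$, so
\[
\lambda\HM_{j\in S}W(S-j)\le\frac{\lambda K}i\,Lc_{i-1}=Lc_i.
\]
Adding the two bounds proves \eqref{bad}.

Finally, $c_{K/16}\le(16e\lambda)^{K/16}<2^{3K/2}$. Hence $W([K])<4^K\,2^{K/2}\,2^{3K/2}=16^K$, and $A$ is central.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By \eqref{var}, $\omega(t,\xi)\le\omega(t)+\sqrt\xi$. Apply Theorem~\ref{general} with $h=\sqrt\xi=128\sigma/\sqrt n$ from Proposition~\ref{stab}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{power}]
If $\sigma_\alpha=0$, Theorem~\ref{general} applies with $\xi=h=0$. Let $\sigma_\alpha>0$, $t\le2^{18}$, $Q\in\cN(t)$, $z=b(Q)$ and $\delta=d(z,x^*)$. By \eqref{quad}, the function $g=\eta(z,\cdot)-\eta(x^*,\cdot)$ satisfies $|g(y)-g(x^*)|\lesssim\delta\,d(x^*,y)^{\alpha-1}$. So $\sd(g)\lesssim\delta\sigma_\alpha^{\alpha-1}$. Since $Qg\le0$, \eqref{growth} for $P$ and \eqref{CS} give
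\[
\min\{\delta^2\sigma_\alpha^{\alpha-2},\delta^\alpha\}\lesssim(P-Q)g\lesssim\sqrt t\,\delta\,\sigma_\alpha^{\alpha-1}.
\]
As $t$ is bounded, this yields $\omega(t)\lesssim\sigma_\alpha\sqrt t\lesssim\sigma_\alpha$.

Next, $Q\big(d(x^*,\cdot)>a\big)^2\le(1+t)(\sigma_\alpha/a)^\alpha$ for all $a>0$. So \eqref{growth} holds for $Q$ with some $a\lesssim\sigma_\alpha$. For $\xi=C_\alpha\sigma_\alpha^\alpha/n$, every point that is $\xi$-optimal for $Q$ is therefore within distance $\lesssim\sigma_\alpha/\sqrt n$ of $b(Q)$. Thus $\omega(t,\xi)-\omega(t)\lesssim\sigma_\alpha/\sqrt n$. Apply Theorem~\ref{general} and Proposition~\ref{stab}, with $t=2^{18}/m$.
\end{proof}

\subsection{Proofs of the lower bounds in Section~\ref{s5}}

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $Q\in\cN(t)$ have bounded density. The hypothesis for $P$ and the Cauchy--Schwarz inequality give
\[
Q^n\big(d(\hat x,x^*)>r\big)\le\sqrt{(1+t)^n\Delta}\le\Delta^{1/4}\le\tfrac12.
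\]
With positive $Q^n$-probability, $\hat x$ is thus within $r$ of both $x^*$ and $b(Q)$. So $d(b(Q),x^*)\le2r$.

Any density in $\cN(t)$ is an $L^2(P)$-limit of its conditional expectations on finite $\sigma$-fields, which are bounded and remain in $\cN(t)$. Adding \eqref{var} for two laws $Q,Q'$ with densities $q,q'$ and using \eqref{quad} gives $d(b(Q),b(Q'))\le\sigma\|q-q'\|_{L^2(P)}$. Hence $\omega(t)\le2r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{global}]
\emph{The space.} Let $I=\{0,1\}^J$ and consider the Euclidean cube $[0,1]^I$. For a vertex $\theta$, an index $j\le J$ and $a\in\{0,1\}$, define the face
\[
E_{j,a}(\theta)=\big\{p\in[0,1]^I:\ p_\iota=\theta_\iota\text{ for all }\iota\in I\text{ with }\iota_j=a\big\}.
\]
To each distinct face $E$ of this form, glue a prism $E\times[0,L]$ along $E\times\{0\}$. The result is a compact NPC space by the gluing theorem \cite[II.11.1]{BH}. Let $y_E$ be the center of $E\times\{L\}$. Put $w=1/(4J+n)$ and $\kappa=w/10$. Choose $L$ so large that $d(\cdot,y_E)$ is $\kappa$-Lipschitz on $E$.

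Let $P_\theta$ be uniform on the $2J$ points $y_E$ with $E=E_{j,a}(\theta)$, and let $\mathcal P$ consist of these laws. All atoms of $P_\theta$ are at the same distance $\ell$ from $\theta$. We call $(j,a)$ the type of an atom, and the types $(j,0)$ and $(j,1)$ \emph{complementary}.

\emph{Claim.} Let $Q$ be carried by the atoms of $P_\theta$. If all weights are at most $1/3$ and two complementary atoms have weights at least $w$, then $b(Q)=\theta$.

To see this, let $x$ have base point $p$ in the cube and height $u\ge0$. The map $x\mapsto(p,u)$ is $1$-Lipschitz, so $d(x,E)\ge\frac45u+\frac35d(p,E)$. Also $d(x,\theta)\le u+|p-\theta|$. Let $y_E$ be an atom. If $x\notin E\times(0,L]$, every path from $x$ to $y_E$ meets $E$, and therefore
\[
d(x,y_E)-\ell\ge\min_{p'\in E}\big\{d(x,p')-\kappa|p'-\theta|\big\}\ge(1-\kappa)\,d(x,E)-\kappa\,d(x,\theta).
\]
For at most one atom we have $x\in E\times(0,L]$. Then $d(p,E)=0$ and $d(x,y_E)-\ell\ge-u-\kappa|p-\theta|$. Finally, $d(p,E_{j,0}(\theta))+d(p,E_{j,1}(\theta))\ge|p-\theta|$ for every $j$. Averaging gives
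\[
Q\,d(x,\cdot)-\ell\ge(1-\kappa)\Big(\frac8{15}u+\frac35w|p-\theta|\Big)-\frac u3-\kappa\big(u+|p-\theta|\big).
\]
This is positive for $x\ne\theta$. By Jensen's inequality, $Q\,d(x,\cdot)^2>\ell^2=Q\,d(\theta,\cdot)^2$, and the claim follows.

\emph{Proof of (i).} If $\chi^2(Q\|P_\theta)\le1/16$, every weight is at most $J^{-1/2}\le1/3$. By Chebyshev's inequality, at most a quarter of the atoms have weight below $1/(4J)$. The claim applies, so $\omega(1/16)=0$.

Now draw $N$ observations, where $8\sqrt J\le N\le n$. The number of complementary pairs is a sum of pairwise independent indicators with mean $N(N-1)/(4J)\ge15$. It vanishes with probability at most $1/15$. The number of equal pairs has the same mean. By Markov's inequality, some atom is drawn more than $N/3$ times with probability at most $9/J$. Since $1/15+9/J<0.1$, the claim gives $e_P(N)=0$.

\emph{Proof of (ii).} The probability that $n$ observations contain no complementary pair is at least $\prod_{i<n}(1-i/(2J))$ if $n\le J$, and at least $2^{-n}$ if $n>J$. In both cases it is at least $\exp(-n^2/J)$.

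Let $\theta$ be a uniform vertex. It is independent of the observed types. Given types with no complementary pair, there is $\iota\in I$ with $\iota_j\ne a$ for every observed type $(j,a)$. Changing $\theta_\iota$ leaves the observations unchanged and moves $\theta$ by distance $1$. So any estimator has error at least $1/2$ with conditional probability at least $1/2$. Averaging over $\theta$ completes the proof.
\end{proof}

\end{document}
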